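\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Beyond Rectangular Promises: Semialgebraic Equilibrium Sets in Two-Player Repeated Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burkov and Chaib-draa approximate the mixed subgame-perfect equilibrium (SPE) payoffs of two-player repeated games by mixed integer linear programs, with continuation promises taken from a rectangle or from a convex polygon. We ask which shapes admit an exact linear formulation. Among compact convex sets, only axis-parallel rectangles do. For a fixed rational discount factor and a fixed rational convex polygon, the exact test is NP-complete if the polygon is such a rectangle, and $\exists\R$-complete otherwise.

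The same nonlinearity appears in the equilibrium set itself. Let $K$ be a compact semialgebraic set that lies in a convex polygon and contains a whole downward-sloping side of that polygon's Pareto frontier. For every discount factor $\gamma\in(0,1)$, we prove that $K$ is the SPE payoff set of a finite two-player repeated game if and only if $(1-\gamma)e+\gamma K\subseteq K$ for some $e\in K$. Every convex $K$ of this kind, a half-disc for example, is an SPE payoff set both with and without public correlation.

On the games we construct, the programs of Burkov and Chaib-draa retain at most one point in the limit. We give a replacement that retains all SPE payoffs.
\end{abstract}

\section{Introduction}

When selfish agents interact repeatedly, each is kept in line by promises about its future payoff. Game theory makes this precise through the subgame-perfect equilibria (SPE) of discounted repeated games. The standard algorithms for computing SPE payoffs repeat one test: can a given payoff profile be obtained from an action profile today and promises from a given set $W$ tomorrow?

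With mixed actions, this test multiplies unknown probabilities by unknown promises. \citet{BC} removed the products, for two players, by letting a player's promise depend only on that player's own action. They do so once with promises in a rectangle, and once with promises in a convex polygon, which corresponds to public correlation. For the second version they state that no SPE payoff is lost, because each promise can be replaced by its expectation given the player's own action.

A small example shows that this replacement can leave $W$. Let both players mix equally between two actions. Promise $(1,0)$ if Player~1 takes the first action, and $(0,1)$ otherwise. Given their own first actions, the players expect $1$ and $1/2$. The point $(1,1/2)$ is outside the convex hull of the promises.

One might hope that a better program would avoid the difficulty. This leads to our question: \emph{for which sets of promises is the two-player test linear, and what can the other sets support?} We show that axis-parallel rectangles are the only compact convex sets for which it is linear. One slanted side of a polygon is enough to make two players solve any bounded system of polynomial inequalities.

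We then let the equilibrium set supply that side itself. This gives our main result, an exact description of the SPE payoff sets among the compact semialgebraic sets that have a slanted Pareto side ending in two corners. In comparison, the equilibrium payoffs of a one-shot two-player game form a finite union of rectangles. The pure SPE payoffs of its repetition with public correlation form a polygon.

Section~\ref{sec:problem} gives the definitions, and Section~\ref{sec:previous} reviews earlier results. Section~\ref{sec:alg} describes the algorithms, including an exact linear test for unions of rectangles. The theorems and proofs are in Section~\ref{sec:theory}. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses what remains open.

\section{Problem Statement}\label{sec:problem}

\subsection{Stage-Game and Repeated Game}

There are two players, with finite action sets $A_i$ and payoffs $r_i:A\to\R$, where $A=A_1\times A_2$. Functions of actions are extended to mixed actions by taking expectations. The game is repeated forever. Players observe the realized actions, but not the mixtures. A play $(a^t)$ is worth $(1-\gamma)\sum_{t\ge0}\gamma^t r_i(a^t)$ to player $i$, where $\gamma\in(0,1)$. We specify games through the scaled payoffs $g=(1-\gamma)r$.

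\subsection{Subgame-Perfect Equilibrium}

Let $W\subseteq\R^2$. A mixed action profile $\alpha$ and \emph{promises} $w:A\to W$ \emph{support $v$ on $W$} if, for all $i$ and $a_i$,
\begin{equation}\label{eq:support}
v_i\ \ge\ g_i(a_i,\alpha_{-i})+\gamma w_i(a_i,\alpha_{-i}),
\quad\text{with equality if }\alpha_i(a_i)>0 .
\end{equation}
This condition is preserved under limits of $(v,\alpha,w)$. Let $B(W)$ be the set of points supported on $W$. The map $B$ is monotone.

Let $U$ be the set of SPE payoff profiles. Let $E\supseteq U$ be the corresponding set when a public random signal is observed before each period. We use the following standard facts \citep{APS,MS}.
\begin{itemize}
\item $U$ is compact, $U=B(U)$, and $U$ contains every bounded $W$ with $W\subseteq B(W)$.
\item $E$ is compact, $E=\co B(E)$, and $E$ contains every bounded $W$ with $W\subseteq\co B(W)$.
\end{itemize}

\subsection{Shapes}

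A \emph{rectangle} is a product of two compact intervals, possibly degenerate. A \emph{square} is a set $o+[0,l]^2$ with $l>0$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities.

A set $K\subseteq\R^2$ has a \emph{sharp edge} if it lies in a two-dimensional convex polygon and contains a whole side of that polygon which is parallel to neither axis. This is a \emph{sharp Pareto edge} if both coordinates of the side's outward normal are positive. The set $K$ need not be convex. Every convex polygon other than a rectangle has a sharp edge; we count points and segments as polygons here.

\subsection{Problem Statement}

For a game, a set $W$ and a square $c$, define
\[
X(W,c)=\{(v,\alpha): v\in c,\ \text{and }(\alpha,w)\text{ supports $v$ on $W$ for some }w\}.
\]
Call $W$ \emph{linear} if $X(W,c)$ is a finite union of polytopes for every game and every square. This is necessary for $X(W,c)$ to be described by linear constraints with auxiliary real and binary variables. We ask which sets are linear, how hard it is to decide whether $X(W,c)\neq\varnothing$, and which shapes $U$ and $E$ can take.

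\section{Previous Work}\label{sec:previous}

Three groups of results bear on these questions. The first concerns algorithms based on self-generation \citep{APS}. \citet{JYC} treat pure strategies with public correlation. In that setting, with two players, \citet{AS} prove that the payoff set has at most $3|A|$ extreme points. For mixed strategies without public correlation, \citet{BS} construct equilibria from self-supporting sets. \citet{Berg} treats all such equilibria through set-valued games, which he solves by splitting the sets into parts. Our program in Section~\ref{sec:alg} is an elementary construction in the same spirit.

The second group concerns the possible shapes of equilibrium sets, and is the closest to our main theorem. \citet{LSV} show that the Nash payoff sets of bimatrix games are exactly the nonempty finite unions of rectangles. \citet{Datta} realizes every real algebraic variety, up to isomorphism, by the completely mixed equilibria of a three-player game. \citet{Levy} and \citet{VV} obtain nonempty compact semialgebraic sets as projections of equilibrium sets, using additional players.

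The third group concerns complexity. Deciding whether there is a Nash equilibrium with prescribed properties is typically NP-complete for two players \citep{GZ,CS} and $\exists\R$-complete for three \citep{SS,GMVY}. Here $\exists\R$ is the class of problems that reduce in polynomial time to solvability of polynomial systems over the reals.

For our purposes, these results have two limitations:
\begin{enumerate}
\item The two-player descriptions by rectangles and polygons exclude either repetition or mixing;
\item The encodings of polynomial systems need at least three players.
\end{enumerate}
We use two players, and obtain the whole payoff set with no projection. Two ingredients are borrowed. Lemma~\ref{lem:border} is a weighted form of the necessary inequalities for reduced-form auctions \citep{Border}. Combining several games as diagonal blocks, with a safe action, follows \citet{LSV}.

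\section{The Algorithms}\label{sec:alg}

We use the elimination scheme of \citet{BC}, without its stopping rule. It maintains a finite set $\mathcal C$ of squares, whose union is denoted by $W$.
\begin{enumerate}
\item Start with one square that contains all feasible payoffs, and set $k=0$.
\item Remove squares that fail a given test, until all remaining squares pass.
\item Record $W_k=W$, split each square into four, increase $k$, and return to step 2.
\end{enumerate}
If $\mathcal C$ becomes empty, all later $W_k$ are empty. Put $W_\infty=\bigcap_kW_k$. When the $W_k$ are nonempty, they are nested compact sets. Hence $W_k\to W_\infty$ and $\co W_k\to\co W_\infty$ in the Hausdorff metric.

\subsection{Own-Action Promises}

Call a test an \emph{own-action test} if a square $o+[0,l]^2$ passes only when there are a profile $\alpha$, sets $Y_i\supseteq\operatorname{supp}\alpha_i$ and numbers $w_i(a_i)$ such that
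\begin{equation}\label{eq:own}
\begin{array}{ll}
(w_1(a_1),w_2(a_2))\in\co W &\text{for }a\in Y_1\times Y_2,\\[2pt]
o_i\le g_i(a_i,\alpha_{-i})+\gamma w_i(a_i)\le o_i+l &\text{for }a_i\in Y_i,\\[2pt]
g_i(a_i,\alpha_{-i})+\gamma\min_{v\in W}v_i\le o_i &\text{for }a_i\notin Y_i .
\end{array}
\end{equation}
Algorithms 3 and 4 of \citet{BC} are both of this kind. Take for $Y_i$ the actions whose indicator variable equals one.

\subsection{Mixed Strategy Equilibria}

Let $W$ be the union of a finite family of rectangles $s=[\underline s_1,\bar s_1]\times[\underline s_2,\bar s_2]$. The following program chooses a rectangle for every action profile, and has no variables for the promises themselves. Its real variables are $v\in c$, $\alpha_i(a_i)\ge0$ and $\rho_i(a,s)\ge0$. Its binary variables are $y_i(a_i)$ and $\chi(a,s)$. For all values of the free indices, require
\begin{equation}\label{eq:mip}
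\begin{aligned}
&\textstyle\sum_{a_i}\alpha_i(a_i)=1,\qquad \alpha_i(a_i)\le y_i(a_i),\qquad \sum_s\chi(a,s)=1,\\
&\textstyle\rho_i(a,s)\le\chi(a,s),\qquad \sum_s\rho_i(a,s)=\alpha_{-i}(a_{-i}),\\
&\textstyle v_i\ge\sum_{a_{-i},s}\rho_i(a,s)\,(g_i(a)+\gamma\underline s_i),\\
&\textstyle v_i\le\sum_{a_{-i},s}\rho_i(a,s)\,(g_i(a)+\gamma\bar s_i)+M(1-y_i(a_i)).
\end{aligned}
\end{equation}
Here $M$ is an upper bound on all the numbers $|v_i-g_i(a)-\gamma\bar s_i|$ with $v\in c$. The \emph{exact test} passes $c$ if this program is feasible for the family $\mathcal C$.

\subsection{Public Correlation}

The \emph{covering test} uses the same program with a larger family: all squares of the current grid that meet $\co W$. It thus replaces the convex hull by a slightly larger union of rectangles. Theorem~\ref{thm:dichotomy} explains why some approximation is needed here.

\section{Theoretical Analysis}\label{sec:theory}

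\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1)$, and let $K\subseteq\R^2$ be a compact semialgebraic set with a sharp Pareto edge. There is a finite two-player game with $U=K$ if and only if
\begin{equation}\label{eq:star}
(1-\gamma)e+\gamma K\subseteq K\quad\text{for some }e\in K .
\end{equation}
Given such an $e$, the game can be chosen so that, in addition,
\begin{enumerate}
\item $E=\co K$;
\item $e$ is the only pure strategy SPE payoff profile; and
\item elimination with any own-action test gives $W_\infty\subseteq\{e\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dichotomy}
Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item A nonempty compact convex set $W\subseteq\R^2$ is linear if and only if it is a rectangle.
\item Let $\gamma$ be rational, and fix a convex polygon $W$ and a square $c$ with rational vertices. Given a two-player game with rational payoffs, deciding whether $B(W)$ meets $c$ is NP-complete if $W$ is a rectangle, and $\exists\R$-complete otherwise.
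\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:converge}
In every finite two-player game, the exact test gives $W_k\supseteq U$ and $W_k\to U$. The covering test gives $\co W_k\supseteq E$ and $\co W_k\to E$. Both limits are in the Hausdorff metric.
\end{theorem}

We prove the theorems in reverse order, through a sequence of lemmas.

\subsection{Unions of Rectangles}

\begin{lemma}\label{lem:mip}
If $W$ is a finite union of rectangles, the projection of the feasible set of \eqref{eq:mip} onto $(v,\alpha)$ is $X(W,c)$. In particular, $W$ is linear.
\end{lemma}
\begin{proof}
The first two lines of \eqref{eq:mip} select one rectangle $s(a)$ for each $a$. They force $\rho_i(a,s)$ to equal $\alpha_{-i}(a_{-i})$ for $s=s(a)$, and zero for the other $s$. If $(\alpha,w)$ supports $v\in c$, select a rectangle containing $w(a)$, and let $y_i$ indicate the support of $\alpha_i$. The last two lines then follow from \eqref{eq:support}.

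Conversely, take a feasible point. For each $i$ and $a_i$ choose $t\in[0,1]$, and put $w_i(a)=(1-t)\underline s_i(a)+t\bar s_i(a)$ for all $a_{-i}$. If $y_i(a_i)=1$, the last two lines show that some $t$ gives equality in \eqref{eq:support}. Otherwise take $t=0$. Each $w(a)$ lies in $s(a)$, because $s(a)$ is a product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Consider the exact test. While $W\supseteq U$, every square meeting $U=B(U)$ passes. Hence $W_k\supseteq U$ for all $k$. Let $v\in W_\infty$. A square of $W_k$ containing $v$ meets $B(W_k)$, and the side lengths tend to zero. Passing to a convergent subsequence gives $v\in B(W_\infty)$. Thus $W_\infty\subseteq U$.

Under the covering test, $W\supseteq B(E)$ implies $\co W\supseteq E$, so every square meeting $B(E)$ passes. Hence $\co W_k\supseteq E$ for all $k$. The covers of $\co W_k$ converge to $\co W_\infty$, so the same limit argument gives $W_\infty\subseteq B(\co W_\infty)$. Thus $\co W_\infty\subseteq E$.
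\end{proof}

\subsection{Polynomial Inequalities on a Sharp Edge}

Let $I$ be the segment from $(1,0)$ to $(0,1)$. For $\kappa\in(0,1)$, define
\[
\Lambda=\{(1,1),\,(1,1-\kappa),\,(1-\kappa,1)\},\qquad N(v)=\max_{\lambda\in\Lambda}\lambda\cdot v .
\]
The function $N$ is sublinear and nondecreasing, $N(v)\le\|v\|_1$, and $N=1$ on $I$.

Suppose that $K$ has a sharp edge. There is an invertible affine map of the form $T(v)=(T_1(v_1),T_2(v_2))$ that sends this edge to $I$. Replacing $T$ by $(1,1)-T$ if necessary, we may assume that the other vertices of the surrounding polygon are sent into $\{v_1+v_2<1\}$. For small $\kappa$, it follows that
\begin{equation}\label{eq:normal}
I\subseteq T(K)\subseteq\{v:N(v)\le1\}.
\end{equation}
For a sharp Pareto edge, both $T_i$ are increasing.

A \emph{system} is a nonempty list of inequalities $F_j(u,z)\le0$, $1\le j\le J$, in variables $u,z\in[0,1]^d$. Each $F_j$ must be affine in $u$ for fixed $z$, and affine in $z$ for fixed $u$. An equation counts as two inequalities.

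\begin{lemma}\label{lem:system}
For every nonempty compact semialgebraic $K\subseteq\R^2$, there are a system and an affine map $\pi$ with $K=\{\pi(z):(u,z)\text{ is a solution}\}$.
\end{lemma}
\begin{proof}
A closed semialgebraic set can be written as $\bigcup_a\bigcap_b\{P_{ab}\ge0\}$, with finitely many polynomials \citep[Theorem 2.7.2]{BCR}. Let $t^*>0$ bound all the $P_{ab}$ on $K$. Then $v\in K$ if and only if
\[
\prod_a\sum_b(P_{ab}(v)-t_{ab})^2=0\quad\text{for some }t_{ab}\in[0,t^*].
\]
Restrict $v$ to a square containing $K$, and introduce a variable for each intermediate sum and product. This gives equations of degree at most two in bounded variables. Rescale the variables to a vector $z\in[0,1]^d$. Finally, replace each monomial $z_sz_t$ by $u_sz_t$, and add the equations $u=z$.
\end{proof}

A promise on $I$ divides a prize of size one between the players. We number each player's actions by $[m]=\{1,\dots,m\}$ and think of low numbers as having priority for the prize. The actions numbered at most $n$ cannot, in total, win more often than one of them is played. The next lemma is a form of this bound that also covers promises off $I$.

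For $n\in[m]$, let $f_n(k)=1$ if $k\le n$, and $f_n(k)=1-\kappa$ otherwise. Given $x:[m]^2\to\R^2$, define
\[
D_n(a)=f_n(a_1)x_1(a)+f_n(a_2)x_2(a)-f_n(\min\{a_1,a_2\}).
\]

\begin{lemma}\label{lem:border}
Let $q=(q_1,q_2)$ be a pair of distributions on $[m]$, and let $\eta\ge0$. Suppose that $N(w(a))\le1+\eta$ for all $a\in[m]^2$. Put $\sigma_i(a_i)=w_i(a_i,q_{-i})-x_i(a_i,q_{-i})$. Then, for every $n$,
\[
D_n(q)+\sum_i\sum_{a_i}q_i(a_i)f_n(a_i)\sigma_i(a_i)\le\eta .
\]
\end{lemma}
\begin{proof}
The left side is the expectation under $q$ of
\[
f_n(a_1)w_1(a)+f_n(a_2)w_2(a)-f_n(\min\{a_1,a_2\}).
\]
The vector $(f_n(a_1),f_n(a_2))$ is $f_n(\min\{a_1,a_2\})$ times an element of $\Lambda$. So this expression is at most $f_n(\min\{a_1,a_2\})\,\eta\le\eta$.
\end{proof}

We now choose $x$ so that these bounds express a given system.

\begin{lemma}\label{lem:encode}
Take a system whose coefficients lie in $[-1,1]$, and put
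\[
m=2J(d+3)+1,\qquad\Gamma=3(d+1)^2,\qquad\theta=1/(8\Gamma m^2).
\]
There are an affine map $p:[0,1]^d\to\Delta([m])$, a finite set $\Psi$ of real functions on $[m]$ with $0\in\Psi$, and a map $x:[m]^2\to\R^2$ with the following properties. Write $\mathbf p=(p(u),p(z))$.
\begin{enumerate}
\item[(a)] Each $p(u)$ has full support. Every affine function of $u$ is the expectation under $p(u)$ of a fixed function on $[m]$.
\item[(b)] $\psi(p(u))\le0$ for all $\psi\in\Psi$ and all $u$. Every $q\in\Delta([m])$ satisfies $\|q-p(u)\|_1\le(m+1)\max_{\psi\in\Psi}\psi(q)$ for some $u$.
\item[(c)] $D_m(\mathbf p)=0$ identically. For each $j$ there is an $n$ with $D_n(\mathbf p)=\kappa\theta F_j(u,z)$ identically.
\item[(d)] If $(u,z)$ is a solution, there is $w:[m]^2\to I$ with $w_i(a_i,\mathbf p_{-i})=x_i(a_i,\mathbf p_{-i})$ for all $i$ and $a_i$.
\item[(e)] For every $u$, the number $x_2(p(u),a_2)$ is not constant in $a_2$.
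\end{enumerate}
For a rational system, $p$, $\Psi$ and $x$ are rational and can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $b_0=1$ and $b_t=1+u_t$ for $1\le t\le d$. Each $F_j$ can be written as $\sum_{t=0}^db_t\,\omega_t(z)$ with affine $\omega_t$. Here $|\omega_t|\le d+1$ for $t\ge1$, and $|\omega_0|\le(d+1)^2$. Hence $\sum_t|b_t\omega_t|\le\Gamma$. For each $j$ in turn, list the $2(d+3)$ terms
\[
-\Gamma,\ b_0\omega_0,\dots,b_d\omega_d,\ \Gamma,\qquad
-\Gamma,\ -b_0\omega_0,\dots,-b_d\omega_d,\ \Gamma .
\]
End the whole list with one term equal to zero.

Write the $k$th term as $\beta_k(u)\xi_k(z)$. For $k<m$, the factor $\beta_k$ is the displayed $b_t$, or $1$ for the terms $\pm\Gamma$. For the last term, take $\xi_m=0$ and $\beta_m=2m-\sum_{k<m}\beta_k\ge2$. Let $G_k(u,z)$ be the sum of the first $k$ terms. Then $G_0=G_m=0$, and every $F_j$ equals some $G_k$. At a solution, all the $G_k$ lie in $[-2\Gamma,0]$.

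Define $p_k(u)=\beta_k(u)/(2m)$. Since $p_k\ge1/(2m)$ and $u_t=2m\,p_{t+2}(u)-1$, we have (a).

For (b), put $\hat u_t(q)=2m\,q(t+2)-1$, and extend $p$ affinely to $\R^d$. An affine function on $\Delta([m])$ is the expectation of a function on $[m]$, so we may let $\Psi$ consist of
\[
0,\qquad-\hat u_t(q),\qquad\hat u_t(q)-1,\qquad\pm\bigl(q(k)-p_k(\hat u(q))\bigr).
\]
These are nonpositive at $q=p(u)$. If all are at most $\tau$ at $q$, let $u$ be the point of $[0,1]^d$ nearest to $\hat u(q)$. Then $\|q-p(\hat u)\|_1\le m\tau$ and $\|p(\hat u)-p(u)\|_1\le\|\hat u-u\|_\infty\le\tau$.

By (a), there are functions $\tilde\xi_k$ on $[m]$ with $\tilde\xi_k(p(z))=\xi_k(z)$. Define
\[
x_1(a)=\mathbf 1[a_1\le a_2]+2m\theta\,\tilde\xi_{a_1}(a_2),\qquad x_2(a)=\mathbf 1[a_1>a_2].
\]
Property (e) follows by comparing $a_2=1$ with $a_2=m$. Also,
\begin{equation}\label{eq:row}
p_k(u)\Bigl(x_1(k,p(z))-\sum_{k'\ge k}p_{k'}(z)\Bigr)=\theta(G_k-G_{k-1}).
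\end{equation}
In $D_n(a)$, the two indicators cancel the term $f_n(\min\{a_1,a_2\})$. Therefore
\[
D_n(\mathbf p)=\theta\sum_kf_n(k)(G_k-G_{k-1})=\kappa\theta G_n ,
\]
which proves (c).

For (d), let $w_2=1-w_1$ and $w_1(a)=\mathbf 1[a_1\le a_2]$, except that for $k<m$,
\[
w_1(k,k)=1+\frac{\theta G_k}{p_k(u)p_k(z)},\qquad
w_1(k+1,k)=\frac{-\theta G_k}{p_{k+1}(u)p_k(z)} .
\]
These numbers lie in $[0,1]$, because $-1/(4m^2)\le\theta G_k\le0$. The two changes in column $k$ cancel under $p(u)$, which gives the equalities for Player~2. The changes in row $k$ add $\theta(G_k-G_{k-1})/p_k(u)$ to its expectation under $p(z)$. By \eqref{eq:row}, this gives the equalities for Player~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Both reductions use games of one form. Let $v^*$ be the upper right corner of $c$, and let $\underline w_i=\min_{v\in W}v_i$. Each player has a set of \emph{main} actions and a set $\Psi\ni0$ of \emph{checks}. A check is a real function of the opponent's main action. Put
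\[
g_i(a)=
\begin{cases}
v_i^*-\gamma\underline w_i+\psi(a_{-i})&\text{if $a_i=\psi$ is a check and $a_{-i}$ is main},\\
v_i^*-\gamma\underline w_i+1&\text{if $a_{-i}$ is a check}.
\end{cases}
\]
Suppose that $(\alpha,w)$ supports $v\in c$ on $W$. The check $0$ gives $v_i\ge v_i^*+\alpha_{-i}(\Psi)$. So $v=v^*$, and only main actions are played. The other checks then give $\psi(\alpha_{-i})\le0$. Conversely, under these conditions a promise of $\underline w_i$ deters every check. It remains to define $g$ on pairs of main actions.

\emph{Polygons other than rectangles.} Choose $T$ and $\kappa$ so that \eqref{eq:normal} holds for $W$. Given a system, scale its coefficients into $[-1,1]$ and apply Lemma~\ref{lem:encode}. Use the main actions $[m]$, the checks $\Psi$, and the payoffs $g_i(a)=v_i^*-\gamma T_i^{-1}(x_i(a))$ on $[m]^2$.

If $(\alpha,w)$ supports a point of $c$, then (b) gives $\alpha=(p(u),p(z))$ for some $u,z$. Every main action is played, so $T_i(w_i(a_i,\alpha_{-i}))=x_i(a_i,\alpha_{-i})$ for all main $a_i$. Lemma~\ref{lem:border}, applied to $T\circ w$ with $\eta=0$, gives $D_n(\alpha)\le0$. By (c), $(u,z)$ is a solution. Conversely, for a solution, the images under $T^{-1}$ of the promises in (d) support $v^*$. Thus
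\begin{equation}\label{eq:X}
X(W,c)=\{(v^*,p(u),p(z)):(u,z)\text{ is a solution}\}.
\end{equation}
By Lemma~\ref{lem:system} and (a), this set can have a circle as an affine image. So $W$ is not linear.

It is $\exists\R$-hard to decide whether equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ have a common solution with all variables in $[1/2,2]$ \citep{AAM}. Rescaling and duplicating the variables turns such an instance into a system. So \eqref{eq:X} proves $\exists\R$-hardness. Membership in $\exists\R$ is immediate from \eqref{eq:support}.

\emph{Rectangles.} Lemma~\ref{lem:mip} gives linearity and membership in NP. For hardness we use literals as actions, as do \citet{CS}. Take a CNF formula in $n$ variables. Let $\bar w$ be the upper right corner of $W$, and put $g_i(a)=v_i^*-\gamma\bar w_i-\mathbf 1[a_1=\neg a_2]$ on pairs of literals. Besides $0$, use the checks $1/n-\mathbf 1_Q$, where $Q$ is a clause or a pair $\{y,\neg y\}$.

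If the formula is satisfiable, let both players mix uniformly over the true literals of a satisfying assignment, and promise $\bar w$ after all pairs of literals. This supports $v^*$. Conversely, if $\alpha$ supports $v^*$, no literal played by Player~1 has its negation played by Player~2. For each variable, declare true one of its literals that Player~1 plays. Then every literal played by Player~2 is true, and every clause contains such a literal.

\emph{Other convex sets.} In the game with one action per player and zero payoffs, $B(W)=\gamma W$. A convex finite union of polytopes is a polytope. Taking $c\supseteq\gamma W$ shows that a linear compact convex set must be a polygon.
\end{proof}

\subsection{Realizing a Given Set}

In Theorem~\ref{thm:dichotomy}, the set of promises was fixed in advance. Now it must be the equilibrium set itself, which is the \emph{largest} self-generating set. A larger set of promises relaxes the encoded inequalities, and might thereby generate itself. To prevent this, we cover $K$ by small squares and encode each piece in its own magnified coordinates. An excess in the promises then produces a strictly smaller excess in the supported payoffs.

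Let $K$ and $e$ be as in Theorem~\ref{thm:main}. Increasing affine changes of the players' payoffs preserve \eqref{eq:support}. So we may assume that $I\subseteq K\subseteq\{N\le1\}$. Put $\underline v_i=\min_{v\in K}v_i$.

\paragraph{The local systems.}
Fix a system for $K$ from Lemma~\ref{lem:system}, in variables $(u^0,z^0)$. For $0<l\le1$, cover $K$ by finitely many squares $c=o+[0,l]^2$, each of which meets $K$. For each $c$, add variables $u',z'\in[0,1]^2$, write $u=(u^0,u')$ and $z=(z^0,z')$, and add the constraints
\begin{gather}
u'=z',\qquad\pi(z^0)=o+lz',\label{eq:link}\\
\lambda_1z'_1+\lambda_2u'_2\le\min\{2,(1-\lambda\cdot o)/l\}\qquad(\lambda\in\Lambda).\label{eq:zoom}
\end{gather}
The \emph{target} of $(u,z)$ is the point $(o_1+lz'_1,\,o_2+lu'_2)$. Since $K\subseteq\{N\le1\}$, the other constraints imply \eqref{eq:zoom}. So the targets of the solutions form exactly $K\cap c$.

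As $c$ meets $K$, we have $\lambda\cdot o\le1$, and the right side of \eqref{eq:zoom} lies in $[0,2]$. All coefficients are therefore bounded by a number $\Omega\ge1$ independent of $c$ and $l$. Divide the inequalities by $\Omega$, and call them $F_j^c\le0$. By \eqref{eq:zoom}, for every $\epsilon\ge0$,
\begin{equation}\label{eq:gain}
F_j^c(u,z)\le\epsilon\text{ for all }j
\quad\Longrightarrow\quad N(\text{target of }(u,z))\le1+l\Omega\epsilon .
\end{equation}

Apply Lemma~\ref{lem:encode} to each of these systems. The objects $m$, $\theta$, $p$ and $\Psi$ depend only on $d$ and $J$, and so do not depend on $c$ or $l$. We may therefore fix
\[
l=\frac{\kappa\theta(1-\gamma)}{8\Omega}.
\]
Let $x^c$ be the map obtained for $c$. By (a), there are functions $\phi_1^c,\phi_2^c$ on $[m]$ such that $\phi^c(q):=(\phi_1^c(q_2),\phi_2^c(q_1))$ is the target of $(u,z)$ when $q=(p(u),p(z))$.

\paragraph{The game.}
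Let $C\ge m+1$ bound the absolute values of all $x_i^c$, $\phi_i^c$ and $\psi\in\Psi$, and of the coordinates of all points of $K$. Put
\[
R=\frac{5C}{1-\gamma},\qquad L=3C^2+\frac{16C^2}{1-\gamma},\qquad H=\max\{100R,\ 2(L+2)C\}.
\]
Each player has a safe action $*$. For each square $c$, the player also has main actions $(c,k)$, $k\in[m]$, and checks $(c,\psi)$, $\psi\in\Psi$. The payoffs are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Own action & Opponent's action & $g_i$\\
\hline
main $(c,k_i)$ & main $(c,k_{-i})$ & $\phi_i^c(k_{-i})-\gamma x_i^c(k_1,k_2)$\\
 & any other & $-2H$\\
check $(c,\psi)$ & main $(c,k_{-i})$ & $\phi_i^c(k_{-i})-\gamma\underline v_i+L\psi(k_{-i})$\\
 & any other & $-H$\\
$*$ & $*$ & $(1-\gamma)e_i$\\
 & any other & $(1-\gamma)\underline v_i$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:lower}
$K\subseteq U$.
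\end{lemma}
\begin{proof}
Let $v\in K\cap c$ be the target of a solution $(u,z)$. Play $(p(u),p(z))$ on the main actions of $c$, with the promises from (d). These lie in $I\subseteq K$. If player $i$ alone takes any other action, promise a point of $K$ whose $i$th coordinate is $\underline v_i$. The remaining promises are arbitrary points of $K$.

Each main action of $c$ yields $v_i$. Each check of $c$ yields at most $v_i$, by (b). Every other action yields at most $\underline v_i\le v_i$. Hence $K\subseteq B(K)$.
\end{proof}

A \emph{block} is either $\{*\}$ or the set of main actions of one square.

\begin{lemma}\label{lem:block}
Every $v\in E$ satisfies $v_i\ge\underline v_i$ and $|v_i|\le R$. If $(\alpha,w)$ supports $v$ on $E$, then either $\alpha=(*,*)$, or both players put probability at least $9/10$ on the main actions of the same square.
\end{lemma}
\begin{proof}
Call an action profile \emph{matched} if its two actions lie in one block. At a matched profile, $g_1+g_2\le4C$. At any other profile, some player receives at most $-H$. No entry exceeds $H/2$, so there $g_1+g_2\le-H/2$. Thus $v_1+v_2\le4C/(1-\gamma)$ on $E$. Playing $*$ forever guarantees $\underline v_i\ge-C$, and the first claim follows.

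Now let $(\alpha,w)$ support $v$ on $E$, so that $v\in E$. If $\delta$ is the probability of an unmatched profile, then
\[
-2R\le v_1+v_2\le4C-\delta H/2+2R .
\]
Hence $\delta\le10R/H\le1/10$. It follows that each player puts probability at least $9/10$ on some block. The two blocks coincide, since otherwise $\delta\ge0.81$. If the block is $\{*\}$, any other action yields at most $-0.9H+0.05H+R<-R$, and so is not played.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $(\alpha,w)$ supports $v$ on $E$ and $\alpha\ne(*,*)$. Then $v\in K$. Moreover, on $\operatorname{supp}\alpha_1\times\operatorname{supp}\alpha_2$, we have $w_1+w_2=1$ and $w_2$ is not constant.
\end{lemma}
\begin{proof}
Let $\eta=\max_EN-1$. By Lemma~\ref{lem:lower}, $\eta\ge0$. We first show that
\begin{equation}\label{eq:contract}
N(v)\le1+\tfrac{1+\gamma}{2}\,\eta\qquad\text{for all }v\in B(E).
\end{equation}
Let $(\alpha,w)$ support $v$ on $E$. If $\alpha=(*,*)$, then $v=(1-\gamma)e+\gamma w(*,*)$, and $N(v)\le1+\gamma\eta$.

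Otherwise let $c$ be the square from Lemma~\ref{lem:block}, and drop it from the notation. Let $q_i$ be $\alpha_i$ conditioned on the main actions of $c$. Let $\mu_i$ be the probability that the \emph{opponent} of $i$ plays outside these actions. Put $\tau_i=\max_{\psi\in\Psi}\psi(q_{-i})\ge0$. Define $\sigma_i$ as in Lemma~\ref{lem:border}, using the promises after main actions of $c$.

\emph{Step 1: incentives.} Apply \eqref{eq:support} to a main action $a_i\in\operatorname{supp}q_i$, and to a check that attains $\tau_i$. This gives
\begin{align}
v_i&\le(1-\mu_i)\bigl(\phi_i(q_{-i})+\gamma\sigma_i(a_i)\bigr)+\mu_i(R-2H),\label{eq:up}\\
v_i&\ge(1-\mu_i)\bigl(\phi_i(q_{-i})+L\tau_i\bigr)-\mu_i(H+R).\nonumber
\end{align}
Comparing the two, we obtain
\begin{equation}\label{eq:slack}
\gamma\sigma_i(a_i)\ge L\tau_i+\mu_i(H-2R)\ge0 .
\end{equation}
Put $\bar\sigma_i=\sum_{a_i}q_i(a_i)\sigma_i(a_i)$, $\bar\sigma=\bar\sigma_1+\bar\sigma_2$ and $\tau=\tau_1+\tau_2$. Since $R-2H\le-C\le\phi_i(q_{-i})+\gamma\sigma_i(a_i)$, averaging \eqref{eq:up} yields
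\begin{equation}\label{eq:vbound}
v_i\le\phi_i(q_{-i})+\gamma\bar\sigma_i .
\end{equation}

\emph{Step 2: feasibility of the promises.} By \eqref{eq:slack} and Lemma~\ref{lem:border},
\[
D_n(q)\le\eta\ \text{ for all }n,\qquad D_m(q)+\bar\sigma\le\eta .
\]
By (b), there is $\mathbf p=(p(u),p(z))$ with $\|q_1-p(u)\|_1+\|q_2-p(z)\|_1\le C\tau$. Since $|D_n(a)|\le3C$,
\[
|D_n(q)-D_n(\mathbf p)|\le3C^2\tau,\qquad\|\phi(q)-\phi(\mathbf p)\|_1\le C^2\tau .
\]
Using $D_m(\mathbf p)=0$, \eqref{eq:slack} and the choice of $L$, we get
\begin{equation}\label{eq:tau}
L\tau\le\bar\sigma\le\eta+3C^2\tau,\qquad\text{and so}\qquad C^2\tau\le(1-\gamma)\eta/16 .
\end{equation}
By (c), for every $j$,
\begin{equation}\label{eq:F}
\kappa\theta F_j(u,z)\le\eta+3C^2\tau\le2\eta .
\end{equation}

\emph{Step 3: contraction.} By \eqref{eq:gain}, \eqref{eq:F} and the choice of $l$, we have $N(\phi(\mathbf p))\le1+(1-\gamma)\eta/4$. With \eqref{eq:vbound} and \eqref{eq:tau}, this gives
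\begin{align*}
N(v)&\le N(\phi(\mathbf p))+C^2\tau+\gamma\bar\sigma\\
&\le1+(1-\gamma)\eta/4+\gamma\eta+4C^2\tau\ \le\ 1+\tfrac{1+\gamma}{2}\,\eta .
\end{align*}
This proves \eqref{eq:contract}. Since $E=\co B(E)$ and $N$ is convex, $\eta\le\frac{1+\gamma}{2}\eta$. Therefore $\eta=0$.

\emph{Step 4: equality.} Return to any $\alpha\neq(*,*)$ as above. With $\eta=0$, \eqref{eq:tau} gives $\tau=\bar\sigma=0$. So $q=\mathbf p$, which has full support. By \eqref{eq:slack}, $\sigma_i$ vanishes identically and $\mu_i=0$. Hence $\alpha=\mathbf p$ and $v=\phi(\mathbf p)$. By \eqref{eq:F}, $(u,z)$ is a solution, so $v\in K$.

The expectation of $w_1+w_2$ under $\alpha$ is $1+D_m(\mathbf p)=1$. Also $w_1+w_2\le N(w)\le1$ everywhere. So $w_1+w_2=1$ on the support. Finally, $w_2$ is not constant there, by (e) and $\sigma_2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:star} is necessary. Indeed, let $e$ be the payoff profile of a stage-game Nash equilibrium, so that $e\in U$. Playing that equilibrium once, and then a fixed SPE whatever the outcome, is again an SPE.

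For sufficiency, take the game constructed above, and put $h(v)=(1-\gamma)e+\gamma v$. Lemma~\ref{lem:rigid} shows that
\[
B(W)\subseteq K\cup h(W)\qquad\text{for all }W\subseteq E .
\]
Since $U=B(U)$ and $h(K)\subseteq K$, induction gives $U\subseteq K\cup h^n(U)$ for all $n$. The sets $h^n(U)$ shrink to $e\in K$. Hence $U\subseteq K$, and Lemma~\ref{lem:lower} gives $U=K$.

For every linear functional $\lambda$, the identity $E=\co B(E)$ gives
\[
\max_E\lambda\le\max\Bigl\{\max_K\lambda,\ (1-\gamma)\lambda(e)+\gamma\max_E\lambda\Bigr\}.
\]
As $e\in K$, this implies $\max_E\lambda\le\max_K\lambda$. So $E=\co K$.

In Lemma~\ref{lem:rigid}, $w_2$ is not constant on the support of $\alpha$, so $\alpha$ is not pure. A pure SPE therefore plays $(*,*)$ after every history. Doing so is an SPE, with payoff profile $e$.

Finally, run the elimination with an own-action test, and let $v\in W_\infty$. For each $k$, choose a square of $W_k$ containing $v$, and data that satisfy \eqref{eq:own} for it. Along a subsequence, the sets $Y_i$ are constant, and both $\alpha$ and the numbers $w_i(a_i)$, $a_i\in Y_i$, converge. In the limit, $v$ is supported on $\co W_\infty$ with promises $(w_1(a_1),w_2(a_2))$ on $Y_1\times Y_2$. A player who alone leaves $Y_i$ is promised its worst point of $W_\infty$. This conclusion is unaffected by our rescaling of the payoffs.

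It follows that $\co W_\infty\subseteq E$, so Lemma~\ref{lem:rigid} applies. If $w_1(a_1)+w_2(a_2)=1$ on a product set, then $w_2$ is constant there. So the limit profile must be $(*,*)$. Hence $\co W_\infty\subseteq h(\co W_\infty)$, and iterating gives $W_\infty\subseteq\{e\}$.
\end{proof}

\section{Examples}\label{sec:examples}

A convex set satisfies \eqref{eq:star} for every $\gamma$ and every $e\in K$. Moreover, an arbitrarily thin cut gives any convex body a sharp Pareto edge.

\begin{corollary}\label{cor:convex}
Let $Q\subseteq\R^2$ be compact, convex and semialgebraic, and let the line $v_1+v_2=b$ meet its interior. For every $\gamma\in(0,1)$, there is a finite two-player game with
\[
U=E=Q\cap\{v:v_1+v_2\le b\}.
\]
\end{corollary}
\begin{proof}
The line meets $Q$ in a chord. Take a supporting line of $Q$ at each end of the chord. Neither is the cutting line, since that line meets the interior of $Q$. These three lines and a large square bound a polygon that contains the cut set and has the chord as a side. Theorem~\ref{thm:main} applies.
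\end{proof}

For instance, there is a game whose SPE payoffs at $\gamma=0.99$ form exactly the half-disc $\{v_1^2+v_2^2\le1,\ v_1+v_2\le0\}$. Thus the finite bound of \citet{AS} on the number of extreme points has no counterpart for mixed strategies, at any discount factor. In this game, the convexified program of \citet{BC} eventually discards every point of the half-disc but at most one, as the squares are refined. The guarantee stated in their Section 4.3 therefore does not hold.

If only a window of the payoff space is prescribed, neither the edge nor condition \eqref{eq:star} is needed.

\begin{corollary}\label{cor:window}
Let $b>0$, and let $K_0\subseteq[-b,b]^2$ be compact and semialgebraic. For every $\gamma\in(0,1)$, there is a finite two-player game with $U\cap[-b,b]^2=K_0$.
\end{corollary}
\begin{proof}
Choose $t>b+1$ with $(1-\gamma)t-\gamma b\ge b+1$. Let $K$ be the union of $K_0$ and the triangle $\{v:v_1,v_2\ge b+1,\ v_1+v_2\le2t\}$. The hypotenuse is a side of the convex hull of the triangle and $[-b,b]^2$, so it is a sharp Pareto edge of $K$. For $e=(t,t)$, the set $(1-\gamma)e+\gamma K$ lies in the triangle. Theorem~\ref{thm:main} applies.
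\end{proof}

\section{Discussion}\label{sec:discussion}

Public correlation is usually assumed in order to simplify repeated games. For the exact test with mixed actions, convexity has the opposite effect. A finite union of rectangles, however irregular, admits an exact mixed integer linear program, because within a rectangle the two promises can be chosen independently. Its convex hull does not, unless the hull is itself a rectangle. Along a slanted side the two promises are tied together, and this tie encodes the products for which one-shot games need a third player.

The results have limits. The constructed games are large, depend on $\gamma$, and rely on exact ties, so we make no claim about generic games. Theorem~\ref{thm:converge} gives convergence without a rate. Finally, the sharp Pareto edge is a hypothesis of Theorem~\ref{thm:main}, and some SPE payoff sets do not have one. We do not know whether \eqref{eq:star} alone suffices for every compact semialgebraic set. The simplest case we leave open is the full disc.

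\end{document}
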